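# The price of covariate-dependent censoring in conditional density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a lifetime, $X\in[0,1]^d$ a covariate, and $C$ a censoring time independent of $Y$ given $X$. We estimate the conditional density $\pi$ of $Y$ on a time window away from the origin, where $\pi$ lies in an anisotropic Besov ball. The density of $X$ and the hazard of $Y$ are $\beta$-Hölder in $x$, with $\beta$ at most the regularity of $\pi$ in $x$. The hazard of $C$ is $\gamma$-Hölder in $x$, and $\max(\beta,\gamma)>0$. We find the exact minimax exponent of the integrated squared risk when $d\le2$, and in every dimension when $\max(\beta,\gamma)\le1$ or $\min(\beta,\gamma)=0$. It is the infimum of the uncensored exponent and of an explicit infinite sequence. The first term of the sequence is the second-order doubly robust exponent of causal inference. Each later term is the true exponent for an open set of regularities. The lower bound holds for all regularities, even with a known uniform design. When $\max(\beta,\gamma)\le1$ or $\min(\beta,\gamma)=0$, we also find the minimax exponent for a survival probability.

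**AMS subject classification.** 62N02, 62G07, 62C20.

**Keywords.** Censored data. Conditional density. Double robustness. Minimax rates.

## 1. Introduction

Suppose that we observe $n$ independent copies of $(X,Z,\delta)$, where $Z=\min(Y,C)$ and $\delta=\mathbf 1_{\{Y\le C\}}$. We want to recover the conditional density $\pi(x,y)$ of $Y$ given $X=x$ on a compact set $A$. If $\pi$ has regularity $\alpha_1$ in $x$ and $\alpha_2$ in $y$ on $A$, the squared minimax risk without censoring is of order $n^{-2a}$, where
$$a=\frac1{p+1/\alpha_2},\qquad p=2+\frac d{\alpha_1}.$$
Brunel, Comte and Lacour (2007) asked what censoring costs in this problem, and which further conditions preserve the uncensored results. They obtained an oracle inequality when $C$ is independent of $(X,Y)$.

We study their question when $C$ may depend on $X$. Deaths and withdrawals before the window then matter, although the regularity of $\pi$ on $A$ says nothing about them. Let $\beta$ and $\gamma$ be the regularities in $x$ of the hazards of $Y$ and $C$. Put $b=\min(\beta,\gamma)$, $c=\max(\beta,\gamma)$ and
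$$
s_0=\frac{2}{p+\dfrac d{b+c}},\qquad s_k=\frac{k+2}{p+\dfrac{d\,(k+1-b/c)}{c+kb}}\quad(k\ge1),\qquad s=\inf_{k\ge0}s_k. \tag{1}
$$
Under the assumptions of Section 2, we prove that the minimax risk is
$$n^{-2\min(a,s)+o(1)}$$
if $c\le1$, or $b=0$, or $d\le2$. With $p=2$, the same sequence governs the estimation of a survival probability when $c\le1$ or $b=0$.

For uncensored data, sharp minimax results are due to Efromovich (2007). Estimation under conditionally independent censoring goes back to Beran (1981). Comte, Gaïffas and Guilloux (2011) showed that a smooth conditional *hazard* can be estimated at the usual anisotropic rate. A density that is smooth on a window need not have a smooth hazard there, so their result does not settle our problem. Robins and Ritov (1997) explained why some regularity of the nuisance functions is indispensable in problems of this type.

The closest results come from missing data and causal inference. With $p=2$, $s_0$ is the exponent of Robins et al. (2008, 2009, 2017) for a mean with responses missing at random. They attain it when the density of the covariates among complete cases is smooth enough. With general $p$, it is the exponent of Kennedy et al. (2024) for a conditional treatment effect, again under conditions on the design; see also Gao and Han (2020) and Liu and Neykov (2026). An unknown rough design can slow such rates (Aronow and Lopatto, 2026; Hou and Li, 2026).

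In survival data, the relevant design is that of the subjects still at risk. Its regularity is only $b$, even if $X$ is uniform, so it cannot be assumed smooth separately. Formula (1) measures the effect of this constraint: the term $s_k$ describes alternatives that can be detected only from groups of $k+2$ neighbouring observations.

Several of our tools are borrowed. The contrast is a weighted form of that of Brunel et al. (2007). Expanding around a pilot estimator, and keeping only some combinations of resolutions, follows Kerkyacharian and Picard (1996) and Robins et al. (2008, 2017). Comparing mixtures cell by cell follows Birgé and Massart (1995) and Robins et al. (2009). We add a two-scale decomposition of the increments of the hazard, and a matching construction that hides the target in a product of random signs.

Section 2 gives the model and Section 3 the estimator. The results are in Section 4, examples in Section 5 and proofs in Section 6.

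## 2. Model and assumptions

### 2.1. Model

The covariate $X$ has density $f$ on $[0,1]^d$. The positive variables $Y$ and $C$ are independent given $X$, and have conditional hazards $\lambda_Y(t,x)$ and $\lambda_C(t,x)$ for $t\in[0,2]$. Their laws after time $2$ are arbitrary. We write $S(y|x)$ and $\bar G(y|x)$ for their conditional survival functions. The set of estimation is $A=[0,1]^d\times[1,2]$, and $\|\cdot\|$ is the norm of $L^2(A)$.

### 2.2. Assumptions on the variables

For $\beta>0$, let $k=\lceil\beta\rceil-1$. The norm $\|g\|_\beta$ is the maximum of the sup norms of the derivatives of order at most $k$ and of the $(\beta-k)$-Hölder constants of those of order $k$. The norm $\|g\|_0$ is the sup norm, so regularity $0$ means boundedness only.

Fix $\alpha_1,\alpha_2>0$ and an integer $r>\max(\alpha_1,\alpha_2)$. We write $|\pi|_\alpha\le L$ if, for all $h>0$, the $r$th difference of $\pi$ with step $h$, taken within $A$, has $L^2$ norm at most $Lh^{\alpha_1}$ in each $x$-direction and at most $Lh^{\alpha_2}$ in the $y$-direction. This is the usual seminorm of $B^\alpha_{2,\infty}(A)$. For some $L\ge1$, we assume:

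- **[A1]** $|\pi|_\alpha\le L$.
- **[A2]** $f\ge1/L$, $\|f\|_\beta\le L$, and $\|\lambda_Y(t,\cdot)\|_\beta\le L$ for $t\in[0,2]$.
- **[A3]** $\|\lambda_C(t,\cdot)\|_\gamma\le L$ for $t\in[0,2]$.

Throughout, $\beta,\gamma\ge0$ and $c>0$. Whenever [A1] is used we suppose $\beta\le\alpha_1$, since [A2] already makes $\pi$ $\beta$-Hölder in $x$. Assumptions [A2] and [A3] impose no regularity in time. They imply $\pi\le L$ and $S\bar G\ge e^{-4L}$ on $[0,2]$.

The minimax risk over the laws satisfying [A1]–[A3] is
$$\mathcal R_n=\inf_{\hat\pi}\sup\mathbb E\|\hat\pi-\pi\|^2.$$
All statements are for $n$ large. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the power $\kappa$ of $\log n$, depend only on the fixed parameters.

## 3. Estimation procedure

### 3.1. Definition of the contrast

Partition $A$ into dyadic boxes $Q\times I$, where $Q$ is a cube of side $\ell_1$ and $I$ an interval of length $\ell_2$. Let $\mathcal S$ be the space of functions that vanish outside $A$ and are, on each box, polynomials of degree less than $r$ in each variable.

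Put $w(x,y)=f(x)\bar G(y|x)$. For $g\in\mathcal S$ we have $\mathbb E[\delta g(X,Z)]=\int_Ag\pi w$. Given an estimator $\hat w$, we therefore set
$$
\Phi_n(g)=\int_Ag^2\hat w-\frac2n\sum_{i=1}^n\delta_i\,g(X_i,Z_i),\qquad
\hat\pi\in\operatorname*{arg\,min}_{g\in\mathcal S,\ \|g\|_\infty\le M}\Phi_n(g), \tag{2}
$$
with $M=r^{d+1}L$. The censoring correction is placed in the quadratic term, so that its variance is not multiplied by the resolution in $y$.

### 3.2. About the estimation of the weight

The contrast uses only local polynomial moments of $w$. These can be estimated much more accurately than $w$ itself.

**Proposition 1.** *Assume [A2]–[A3]. Let $p\ge2$ and $0<\sigma\le1/p$, and define $s$ by (1). Suppose that either*

*(i) $0<b\le c\le1$ and $\sigma\le s$, or*

*(ii) $\sigma<c/d$.*

*Let $Q$ be a dyadic cube of volume $|Q|\gtrsim n^{-(p-2)\sigma}$, let $z:Q\to[1,2]$ be a known function, and let $y\in[0,2]$. Let $\Psi$ be either $\int_Qzf\bar G(y|\cdot)$ or $\int_QzfS(y|\cdot)$. Then there is an estimator $\hat\Psi$ such that, uniformly in $Q$, $z$ and $y$,*
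$$\mathbb E(\hat\Psi-\Psi)^2\lesssim|Q|^2n^{-2\sigma}(\log n)^\kappa.$$

The estimator is constructed in Section 6.2.

On each cube $Q$ of the partition, rescale the coordinates to $[0,1]^d$ and consider the polynomials of degree at most $2r-2$ in each variable. Take the basis $(z_i)$ consisting of $1$ and of $1$ plus each nonconstant monomial. Define $\hat w(\cdot,y)$ on $Q$ as the polynomial of this space whose integrals against the $z_i$ equal the estimators of $\int_Qz_iw(\cdot,y)$.

Let $\Pi$ be the orthogonal projection, in the variable $x$, onto these piecewise polynomials. By scaling, $\int_Q(\hat w-\Pi w)^2dx\lesssim|Q|^{-1}\sum_i(\hat\Psi_i-\Psi_i)^2$. Hence, under the conditions of Proposition 1,
$$\mathbb E\|\hat w-\Pi w\|^2\lesssim n^{-2\sigma}(\log n)^\kappa. \tag{3}$$

## 4. Main results

### 4.1. The conditional density

Here $p=2+d/\alpha_1$.

**Theorem 1.** *Under [A1]–[A3], the estimator (2), suitably tuned, satisfies the following bounds.*

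*(i) If $0<b\le c\le1$, then $\ \mathbb E\|\hat\pi-\pi\|^2\lesssim n^{-2a}+n^{-2s}(\log n)^\kappa$.*

*(ii) For all $b\ge0$, $c>0$ and $\varepsilon>0$, $\ \mathbb E\|\hat\pi-\pi\|^2\lesssim n^{-2a}+n^{-2c/d+\varepsilon}$.*

**Theorem 2.** *If $b>0$, then $\mathcal R_n\gtrsim n^{-2a}+n^{-2s}$. If $b=0$, then $\mathcal R_n\gtrsim n^{-2a}+n^{-2c/d-\varepsilon}$ for every $\varepsilon>0$. These bounds hold for every $c>0$, and they remain true when $X$ is known to be uniform.*

**Corollary 1.** *If $c\le1$, or $b=0$, or $c\ge ad$, then*
$$\lim_{n\to\infty}\frac{\log\mathcal R_n}{\log n}=-2\min(a,s).$$
*When $d\le2$, this covers all the regularities allowed in Section 2.*

In these cases, censoring preserves the uncensored exponent if and only if $s\ge a$. If $0<b\le c\le1$, the two bounds agree up to a power of $\log n$, and up to a constant when $s>a$.

**Remark 1.** In the remaining region, where $d\ge3$, $b>0$ and $1<c<ad$, we do not claim that Theorem 2 is sharp. The estimator uses $\alpha,\beta,\gamma$ and $L$; we do not study adaptation.

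### 4.2. The survival probability

**Theorem 3.** *Let $\mathcal R'_n$ be the minimax mean squared error for $\mathbb P(Y>1)$ over the laws satisfying [A2]–[A3]. Define $s$ by (1) with $p=2$, and put $s^*=\min(s,1/2)$.*

*(i) If $b>0$, then $\mathcal R_n'\gtrsim n^{-2s^*}$, even when $X$ is known to be uniform.*

*(ii) If $0<b\le c\le1$, then $\mathcal R'_n\lesssim n^{-2s^*}(\log n)^\kappa$.*

*(iii) If $b=0$, then $\mathcal R'_n=n^{-2\min(c/d,\,1/2)+o(1)}$.*

## 5. Examples

**Example 1: no regularity outside the window.** Take $\beta=0$. As in Brunel et al. (2007), no smoothness is then required of the design or of the lifetime outside $A$. The exponent is $\min(a,\gamma/d)$, so it equals the uncensored one exactly when $\gamma\ge ad$. For $d=1$ and $\alpha_1=\alpha_2=1$, the threshold is $\gamma=1/4$. Symmetrically, with an arbitrary bounded censoring hazard, the condition is $\beta\ge ad$.

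**Example 2: failure of the doubly robust exponent.** From (1), $s_1<s_0$ exactly when
$$d\,(1-2b/c)>p\,(b+c).$$
Consider the survival probability with $d=10$, $\gamma=1$ and $\beta=1/4$. Then $s_0=1/5$, whereas the minimax exponent is $s_1=3/16$. With $\beta=0$, these values become $1/6$ and $1/10$.

**Example 3: every term occurs.** Fix $d$, $\alpha$ and $\varrho=b/c\in(0,1/2)$, and let $c\to0$. Then $c/(ds_k)\to g_k$ uniformly in $k$, where
$$g_0=\frac1{2(1+\varrho)},\qquad g_k=\frac{k+1-\varrho}{(k+2)(1+k\varrho)}\quad(k\ge1).$$
We have $g_1>g_0$. For $k\ge1$, the difference $g_{k+1}-g_k$ has the sign of
$$1-(k+1)(k+2)\varrho+(2k+3)\varrho^2.$$
This expression decreases in $k$ and in $\varrho$. Its roots satisfy $1/5=\varrho_1>\varrho_2>\dots>0$. Put $\varrho_0=1/2$. If $\varrho_k<b/c<\varrho_{k-1}$ and $c$ is small, then $s_k$ is strictly smaller than $a$ and than all the other terms of (1). There are thus infinitely many regimes, already for $d=1$.

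## 6. Proofs

### 6.1. A lemma on the exponents

**Lemma 1.** *Let $b>0$, $\varrho=b/c$ and $0<\sigma\le\min(s,1/p)$. Put $x_k=d\sigma/(c+kb)$. Then, for all $k\ge1$,*
$$k(x_k-1)\le1-p\sigma, \tag{4}$$
$$k(x_k-1)+(1-\varrho)x_k-1\le1-p\sigma. \tag{5}$$

*Proof.* Inequality (5) is a rewriting of $\sigma\le s_k$. For $k=1$, (4) is a rewriting of $\sigma\le s_0$, and it gives $x_1\le2$. Now let $k\ge2$.

If $\varrho\le1/2$, then
$$(k-\varrho)(1+k\varrho)-k(1+(k-1)\varrho)=\varrho(k-1-k\varrho)\ge0.$$
Thus $kx_k\le(k-\varrho)x_{k-1}$, and (4) follows from (5) at rank $k-1$.

If $\varrho>1/2$, then
$$k(x_k-1)-(x_1-1)=(k-1)\Big(\frac{x_1}{1+k\varrho}-1\Big)\le0,$$
and (4) follows from the case $k=1$. ∎

### 6.2. Proof of Proposition 1

Let $(\lambda,\delta^*)=(\lambda_C,1-\delta)$ if $\gamma\ge\beta$, and $(\lambda,\delta^*)=(\lambda_Y,\delta)$ otherwise. Put
$$R(t,x)=f(x)S(t|x)\bar G(t|x),\qquad D=R\lambda,\qquad\Lambda(x)=\int_0^y\lambda(t,x)\,dt.$$
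Uniformly in $t$, $\lambda$ is $c$-Hölder, and $R$ is $b$-Hölder and lies between two known positive constants. The function $D$ is the density of $(Z,X)$ on the event $\{\delta^*=1\}$. Both functionals of the proposition have the form
$$\Psi=\int_Qz\rho\,e^{\iota\Lambda},\qquad(\rho,\iota)=(R(0,\cdot),-1)\ \text{ or }\ (R(y,\cdot),+1).$$

Let $h_j=2^{-j}$. Fix $\theta\in((p-2)\sigma,1)$; in case (ii), also require $\theta c/d\ge\sigma$. Choose $j_0$ with $h_{j_0}^d\asymp n^{-\theta}$. Then $Q$ is a union of dyadic cubes of side $h_j$ for every $j\ge j_0$. Let $Q_j(x)$ be the one containing $x$, and put
$$K_j(x,x')=\frac{z(x')\mathbf 1_{\{x'\in Q_j(x)\}}}{\int_{Q_j(x)}z},\qquad g_j(x)=\int K_j(x,x')g(x')\,dx',\qquad\dot g_j=g_j-g_{j-1}.$$
The $g_j$ are conditional expectations for the measure $z(x)dx$.

We split the sample into a bounded number of subsamples of size $\asymp n$. The first is a pilot sample, on which we condition.

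Call $F$ *elementary with levels* $j_1,\dots,j_q$ if
$$F(x)=\mathbb E\Big[T(x,O_1,\dots,O_q)\prod_{l=1}^qK_{j_l}(x,X_l)\Big].$$
Here the $O_l=(X_l,Z_l,\delta_l)$ are independent observations, $q=O(1)$, and $T=O(1)$ is a known function, which may depend on the pilot sample. A product of boundedly many elementary functions is elementary, and its list of levels is the concatenation of their lists.

The function $\rho_j$ is elementary. For known bounded $g$, so is
$$\int_0^yg(t,x)\,D_{j_1}R_{j_2}\cdots R_{j_q}\,dt:$$
take $T=\delta_1^*\mathbf 1_{\{Z_1\le y\}}\,g(Z_1,x)\prod_{l\ge2}\mathbf 1_{\{Z_l\ge Z_1\}}$.

**Lemma 2.** *If $F$ is elementary with levels $j_1\ge\dots\ge j_q\ge j_0$, then $\int_QzF$ has an unbiased estimator with variance*
$$\lesssim\frac{|Q|}n\prod_{l=2}^q\max\Big(1,\frac1{nh_{j_l}^d}\Big).$$

*Proof.* Average $W=\int_QzT\prod_lK_{j_l}(x,X_l)\,dx$ over all tuples in which $O_l$ comes from the $l$th non-pilot subsample. By Hoeffding's decomposition, the variance is
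$$\lesssim\sum_{\emptyset\ne V\subset\{1,\dots,q\}}n^{-|V|}\,\mathbb E\big(\mathbb E[W\mid O_l,\ l\in V]\big)^2.$$
Let $l_0=\min V$. The conditional expectation vanishes unless $X_{l_0}\in Q$ and $X_l\in Q_{j_l}(X_{l_0})$ for all $l\in V$. This event has probability $\lesssim|Q|\prod_{l\in V\setminus\{l_0\}}h_{j_l}^d$. On it, the conditional expectation is $O(\prod_{l\in V\setminus\{l_0\}}h_{j_l}^{-d})$. The term indexed by $V$ is therefore $\lesssim n^{-1}|Q|\prod_{l\in V\setminus\{l_0\}}(nh_{j_l}^d)^{-1}$. ∎

The next lemma deals with nonlinear functions at the initial level. Let $\mathbf v(x)$ be the vector of monomials of total degree at most some fixed integer, in the coordinates that map $Q_{j_0}(x)$ onto $[0,1]^d$. Put
$$\Gamma=(\mathbf v\mathbf v^\top R)_{j_0},\qquad\Lambda^*=\int_0^y\mathbf v^\top\Gamma^{-1}(\mathbf vD)_{j_0}\,dt.$$

**Lemma 3.** *Outside an event of probability $O(n^{-2})$ for the pilot sample, the following hold uniformly, up to errors $O(1/n)$.*

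*(a) $\Gamma^{-1}$ is a polynomial of bounded degree in the entries of $\Gamma$, with known bounded coefficients depending on $(t,x)$.*

*(b) $e^{\iota\Lambda^*}$ is a sum of $O(1)$ elementary functions, all of whose levels equal $j_0$.*

*Proof.* The eigenvalues of $\Gamma$ lie in a known compact subinterval of $(0,\infty)$. Let $\hat\Gamma(t,x)$ be the pilot average of $K_{j_0}(x,X)\mathbf v(X)\mathbf v(X)^\top\mathbf 1_{\{Z\ge t\}}$, with its eigenvalues truncated to that interval. Let $\hat\Lambda(x)$ be the pilot average of
$$K_{j_0}(x,X)\,\mathbf v(x)^\top\hat\Gamma(Z,x)^{-1}\mathbf v(X)\,\delta^*\mathbf 1_{\{Z\le y\}},$$
truncated to a known bounded interval containing the values of $\Lambda^*$.

Put $\epsilon_n=n^{-(1-\theta)/3}$. Apply Bernstein's inequality on each cube and on a time grid of mesh $1/n$. The untruncated empirical entries are monotone in $t$, and $\Gamma$ is Lipschitz in $t$. Hence $\hat\Gamma-\Gamma=O(\epsilon_n)$ uniformly, with the required probability. On this event, replacing $\hat\Gamma$ by $\Gamma$ changes $\hat\Lambda$ by $O(\epsilon_n)$. Bernstein's inequality, applied to the coefficients of the resulting polynomial in $x$, then gives $\hat\Lambda-\Lambda^*=O(\epsilon_n)$.

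Now truncate at a sufficiently large fixed order the series
$$\Gamma^{-1}=\sum_{k\ge0}(I-\hat\Gamma^{-1}\Gamma)^k\hat\Gamma^{-1},\qquad e^{\iota\Lambda^*}=e^{\iota\hat\Lambda}\sum_{k\ge0}\frac{\iota^k(\Lambda^*-\hat\Lambda)^k}{k!}.$$
The first gives (a). Substituting it into $\Lambda^*$ in the second gives (b). ∎

The final estimator will be truncated to $[0,2L|Q|]$, an interval that contains $\Psi$. The exceptional pilot event is therefore negligible, and we work on its complement.

**Case (ii).** Let $\mathbf v$ contain all monomials of degree less than $c$. The map $\lambda\mapsto\mathbf v^\top\Gamma^{-1}(\mathbf vR\lambda)_{j_0}$ is bounded in sup norm and reproduces these polynomials. Hence $|\Lambda^*-\Lambda|\lesssim h_{j_0}^c\lesssim n^{-\sigma}$.

On each cube of level $j_0$, the function $\Lambda^*$ has Lipschitz constant $O(1/h_{j_0})$. If $h_J\le h_{j_0}/n$, it follows that
$$\Psi=\int_Qz\rho_Je^{\iota\Lambda^*}+O(|Q|n^{-\sigma}).$$
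By Lemmas 2 and 3, this integral can be estimated with bias $O(|Q|/n)$ and variance $O(|Q|/n)$, because the finest level does not enter the bound of Lemma 2. Finally,
$$|Q|/n\le|Q|n^{-p\sigma}\lesssim|Q|^2n^{-2\sigma}.$$

**Case (i).** Take $\mathbf v=1$ and define
$$\Lambda^{(j)}=\int_0^y\frac{D_j}{R_j}\,dt,\qquad\Psi_j=\int_Qz\rho_je^{\iota\Lambda^{(j)}}.$$
Then $\Gamma=R_{j_0}$ and $\Lambda^*=\Lambda^{(j_0)}$. Since $b\le c\le1$, we have pointwise
$$|R-R_j|+|\rho-\rho_j|\lesssim h_j^b,\qquad|D_j-\lambda R_j|\lesssim h_j^c. \tag{6}$$
Let $J$ be the smallest $j\ge j_0$ with $h_j^{b+c}\le n^{-\sigma}$.

*Step 1: the finest level.* By (6), $\Lambda-\Lambda^{(J)}=O(h_J^c)$. Its $z$-weighted average on a cube of level $J$ is
$$\int_0^y\frac{\lambda_JR_J-(\lambda R)_J}{R_J}\,dt=O(h_J^{b+c}),$$
because the numerator is minus a local covariance. Expanding $e^{\iota\Lambda}$ around $\Lambda^{(J)}$, and using (6) and $2c\ge b+c$, we get
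$$|\Psi-\Psi_J|\lesssim|Q|h_J^{b+c}\le|Q|n^{-\sigma}.$$
Lemmas 2 and 3 estimate $\Psi_{j_0}$ with bias and variance $O(|Q|/n)$. It remains to estimate $\Psi_j-\Psi_{j-1}$ for $j_0<j\le J$.

*Step 2: each increment has two small factors at its own level.* Put
$$N_j=\dot D_jR_{j-1}-D_{j-1}\dot R_j=\dot D_jR_j-D_j\dot R_j,$$
$$\Delta_j=\Lambda^{(j)}-\Lambda^{(j-1)}=\int_0^y\frac{N_j}{R_jR_{j-1}}\,dt.$$
Then $\Psi_j-\Psi_{j-1}=\int_Qze^{\iota\Lambda^{(j-1)}}\rho_j(e^{\iota\Delta_j}-1)$. The function $N_j$ has weighted average zero on each cube of level $j-1$, and
$$\frac1{R_jR_{j-1}}=\frac1{R_{j-1}^2}-\frac{\dot R_j}{R_jR_{j-1}^2}.$$
Consequently,
$$
\Psi_j-\Psi_{j-1}=\int_Qze^{\iota\Lambda^{(j-1)}}\Big[\rho_j\big(e^{\iota\Delta_j}-1-\iota\Delta_j\big)+\iota\dot\rho_j\Delta_j-\iota\rho_{j-1}\int_0^y\frac{N_j\dot R_j}{R_jR_{j-1}^2}\,dt\Big]. \tag{7}
$$

*Step 3: blocks.* Write $h_i=n^{-u_i}$, $\varrho=b/c$ and $\phi(u)=(du-1)_+$. For $i>j_0$, let $k=\max(j_0,\lceil(1-\varrho)i\rceil)$ and decompose
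$$N_i=(\dot D_iR_k-D_k\dot R_i)+\sum_{k<l\le i}(\dot D_i\dot R_l-\dot D_l\dot R_i). \tag{8}$$
By (6), $\dot D_i=\lambda\dot R_i+O(h_i^c)$. When we substitute this and (6) into a bracket of (8), the terms containing $\lambda$ cancel. So the first bracket is $O(h_i^c+h_k^ch_i^b)=O(h_i^c)$. The bracket indexed by $l$ is $O(h_i^ch_l^b+h_l^ch_i^b)=O(h_l^ch_i^b)$.

We distinguish two kinds of *blocks*.

- A *simple block* is $\dot R_i$ or $\dot\rho_i$. It has scale $u=u_i$, weight $bu$ and cost $\phi(u)$.
- A *double block* is a bracket of (8). It has scales $(u,v)$, where $u=u_i$, and $v=(1-\varrho)u_i$ for the first bracket, $v=u_l$ for the others. It has weight $bu+cv$ and cost $\phi(u)+\phi(v)$. In both cases $(1-\varrho)u\le v\le u$.

Each block is $O(n^{-\text{weight}})$. When its differences are expanded, it involves one local average for each of its scales. The average attached to a scale $u$ has a level $i'$ such that $\max(1,1/(nh_{i'}^d))\lesssim n^{\phi(u)}$.

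*Step 4: expansion and truncation.* In (7), and in every $\Delta_i$, substitute
$$\rho_i=\rho_{j_0}+\sum_{j_0<l\le i}\dot\rho_l,\qquad\frac1{R_i}=\frac1{R_{j_0}}\sum_{k\ge0}\Big(-\sum_{j_0<l\le i}\frac{\dot R_l}{R_{j_0}}\Big)^k,$$
$$e^{\iota\Lambda^{(j-1)}}=e^{\iota\Lambda^{(j_0)}}\exp\Big(\iota\sum_{j_0<i<j}\Delta_i\Big).$$
Expand the last exponential and $e^{\iota\Delta_j}-1-\iota\Delta_j$ in power series. The arguments of all these series are $O(h_{j_0}^b)$, a negative power of $n$. Truncation at a large fixed order therefore leaves an error $O(1/n)$.

Insert (8) and multiply out. This gives at most a power of $\log n$ terms. Up to a bounded coefficient, each term is the product of $e^{\iota\Lambda^{(j_0)}}$, of $\rho_{j_0}$ or one $\dot\rho_i$, and of boundedly many time integrals. Each time integrand consists of a negative power of $R_{j_0}$, exactly one double block, and boundedly many simple blocks $\dot R_i$. By (7), every term has the following property.

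> **(P)** No scale exceeds $u_j$. At least two blocks have first scale $u_j$, and at least one of these is double.

Define the weight and the cost of a term by summing over its blocks. Discard the terms of weight greater than $\sigma$. This creates a bias $\lesssim|Q|n^{-\sigma}(\log n)^\kappa$.

In the remaining terms, replace $1/R_{j_0}$ and $e^{\iota\Lambda^{(j_0)}}$ according to Lemma 3. A double block is linear in the averages of $D$, so each term becomes a sum of $O(1)$ elementary functions. Factors of level $j_0$ do not increase the bound of Lemma 2. That bound is monotone in the levels and omits the finest one. Hence each term is estimated with variance
$$\lesssim\frac{|Q|}n\,n^{\text{cost}-\phi(u_j)}. \tag{9}$$

*Step 5: the largest cost.* We claim that every retained term satisfies
$$\text{cost}-\phi(u_j)\le1-p\sigma. \tag{10}$$
Keep one double block $(u,v)$ with $u=u_j$. For the purpose of counting, replace every other double block by two simple blocks with the same two scales. This preserves the cost and does not increase the weight.

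By (P), the simple blocks now have scales $t_1=u$ and $t_2,\dots,t_m\in[0,u]$. We must therefore bound
$$\phi(v)+\sum_{l=1}^m\phi(t_l)\quad\text{subject to}\quad bu+cv+b\sum_{l=1}^mt_l\le\sigma,\qquad(1-\varrho)u\le v\le u.$$
Multiplying all the scales by a common factor, we may assume equality in the first constraint. We are then maximizing a convex function on a polytope, which is a section of the cone over a box. At a vertex, $v\in\{(1-\varrho)u,u\}$, some number $k\ge1$ of the $t_l$ equal $u$, and the others vanish.

With the notation of Lemma 1, the two choices of $v$ give the values
$$k(x_k-1)_++\big((1-\varrho)x_k-1\big)_+\qquad\text{and}\qquad(k+1)(x_{k+1}-1)_+.$$
Both are at most $1-p\sigma$, by (4), (5) and $p\sigma\le1$. This proves (10).

Let $\hat\Psi$ be the sum of all these estimators, truncated to $[0,2L|Q|]$. Up to powers of $\log n$, the sum has bias $\lesssim|Q|n^{-\sigma}$ and, by (9) and (10), variance $\lesssim|Q|n^{-p\sigma}\lesssim|Q|^2n^{-2\sigma}$. ∎

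### 6.3. Proof of Theorem 1

In case (i), take $\sigma=\min(s,1/p)$. In case (ii), take $\sigma=\min(c/d-\varepsilon/2,1/p)$, where we may assume that $\varepsilon$ is small. Put $\sigma_0=\min(\sigma,a)$ and choose $\ell_i\asymp n^{-\sigma_0/\alpha_i}$. Then $\ell_1^d\gtrsim n^{-(p-2)\sigma}$, so (3) holds. Moreover, $\dim\mathcal S/n\lesssim n^{-2\sigma_0}$.

Let $g$ be the orthogonal projection of $\pi$ on $\mathcal S$. Expansion in Legendre polynomials gives $\|g\|_\infty\le M$. We use the anisotropic approximation bound
$$\|g-\pi\|\lesssim L(\ell_1^{\alpha_1}+\ell_2^{\alpha_2})\lesssim n^{-\sigma_0},$$
valid when $|\pi|_\alpha\le L$. See Dahmen, DeVore and Scherer (1980), or Lemma 4 of Brunel et al. (2007) for $d=1$.

Let $\nu_n(u)=n^{-1}\sum_i\delta_iu(X_i,Z_i)-\int_Au\pi w$, and let $\nu_n^*$ be its supremum over the unit ball of $\mathcal S$. Summing variances over an orthonormal basis gives $\mathbb E(\nu_n^*)^2\le L^2\dim\mathcal S/n$.

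We have $\Phi_n(\hat\pi)\le\Phi_n(g)$, and $\hat\pi^2-g^2$ lies in the range of $\Pi$. Hence
$$
\begin{aligned}
\int_Aw(\hat\pi-\pi)^2-\int_Aw(g-\pi)^2&\le-\int_A(\hat\pi^2-g^2)(\hat w-\Pi w)+2\nu_n(\hat\pi-g)\\
&\le2\|\hat\pi-g\|\big(M\|\hat w-\Pi w\|+\nu_n^*\big).
\end{aligned}
$$
Since $w$ is bounded above and away from zero,
$$\mathbb E\|\hat\pi-\pi\|^2\lesssim\|g-\pi\|^2+\mathbb E(\nu_n^*)^2+\mathbb E\|\hat w-\Pi w\|^2\lesssim n^{-2\sigma_0}+n^{-2\sigma}(\log n)^\kappa.$$
Both assertions follow because $1/p>a$. In (ii), the logarithm is absorbed by changing $\varepsilon$. ∎

### 6.4. Proof of Theorem 2

Throughout, $f=1$. Any mass of $Y$ or $C$ that remains after time $2$ is placed at $3$ or $4$, respectively.

We use Assouad's lemma in the following form (see Tsybakov, 2009, Section 2.7). Let the densities $\pi_\omega$ be indexed by sign vectors $\omega$. Suppose that, on disjoint regions indexed by $e$, $\pi_\omega$ depends only on $\omega_e$, and that the two versions are at squared $L^2$ distance $d_e$. Let $\mathbb M_\omega$ be a mixture of laws of the sample, all with conditional density $\pi_\omega$ on $A$. If changing one sign changes $\mathbb M_\omega$ by at most $1/2$ in total variation, then $\mathcal R_n\gtrsim\sum_ed_e$.

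Below, $\eta>0$ is a small constant, and the implied constants do not depend on it unless stated. We repeatedly use the following fact. If the derivatives of $g$ of each order $k\le\lceil\beta\rceil$ are $O(Bh^{-k})$, with $h\le1$, then $\|g\|_\beta\lesssim Bh^{-\beta}$.

**The uncensored term.** Let $\lambda_C=0$, and let $\lambda_Y=0$ before time $1$. Divide $A$ into boxes with sides $\asymp n^{-a/\alpha_1}$ in $x$ and $\asymp n^{-a/\alpha_2}$ in $y$. Put $\pi_\omega=1/4+\eta n^{-a}\sum_e\omega_e\varphi_e$, where $\varphi_e$ is a fixed smooth bump with zero integral in $y$, rescaled to the box $e$.

Assumptions [A1]–[A3] hold for small $\eta$, since $\beta\le\alpha_1$. Changing one sign gives a Kullback divergence $\lesssim\eta^2n^{1-2a-ad/\alpha_1-a/\alpha_2}=\eta^2$. Fixing $\eta$ small, we obtain $\mathcal R_n\gtrsim n^{-2a}$.

**The censoring term, for $b>0$.** We may assume $s<1/p$. Since $s_k\to\infty$, we have $s=s_k$ for some $k$. Define an integer $m$ and scales $h\le\bar h$ by
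$$
\begin{array}{llll}
m=1,&h^{b+c}=n^{-s},&\bar h=h,&\text{if }k=0,\\[2pt]
m=k+1,&h^{c+kb}=n^{-s},&\bar h=h^{1-b/c},&\text{if }k\ge1.
\end{array}
$$
Let $\ell\asymp n^{-s/\alpha_1}$ be the inverse of an integer. In both cases, (1) gives
$$\bar h^ch^{mb}=n^{-s},\qquad\bar h^ch^b\le h^c,\qquad n^{-2s}(n\ell^d)(n\bar h^d)(nh^d)^{m-1}\asymp1. \tag{11}$$

We also have $n\bar h^d\le1$. To see this, take $\sigma=s$ in Lemma 1. If $k=0$, then $x_1-1=1-ps>0$. If $k\ge1$, then (5) is an equality, so (4) gives $(1-\varrho)x_k\ge1$. Since $sd/\alpha_1<1$, it follows that $\bar h/\ell\to0$.

*Step 1: random fields with a prescribed product.* Divide $[0,1]^d$ into cubes $e$ of side $\ell$. Let $\varphi_e$ be the rescaling to $e$ of a fixed nonzero smooth function $\varphi\ge0$ supported in $[1/4,3/4]^d$. Put $\varphi_\omega=\sum_e\omega_e\varphi_e$.

Choose smooth nonnegative functions $\chi,\bar\chi$ that vanish outside $(-1,1)^d$ and satisfy
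$$\sum_{j\in\mathbb Z^d}\chi(x-j)^m=\sum_{i\in\mathbb Z^d}\bar\chi(x-i)^{m+1}=1.$$
They are obtained by normalizing a smooth bump that is positive on $(-1,1)^d$. Put
$$\chi_j(x)=\chi(x/h-j),\qquad\bar\chi_i(x)=\bar\chi(x/\bar h-i),\qquad B_i=\bar h\big(i+(-1,1)^d\big).$$
Keep only those $i$ for which $B_i$ meets the support of some $\varphi_e$. Then $B_i$ lies inside that cube, which we call $e(i)$.

Draw independent uniform signs $\xi_i$. Given them, draw the vectors $(\xi_{ij1},\dots,\xi_{ijm})$ independently and uniformly among the sign vectors satisfying
$$\xi_{ij1}\cdots\xi_{ijm}=\omega_{e(i)}\,\xi_i. \tag{12}$$
For each pair $(\mathcal I,\mathcal J)$ of residue classes of $\mathbb Z^d$ modulo $2$, define a scalar field $\mu$ and a vector field $U=(U_1,\dots,U_m)$ by
$$\mu=\eta\bar h^c\sum_{i\in\mathcal I}\xi_i\,\varphi_{e(i)}\bar\chi_i,\qquad U_l=\eta h^b\sum_{i\in\mathcal I}\sum_{j\in\mathcal J}\xi_{ijl}\,\bar\chi_i\chi_j.$$
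At any point, at most one bump of each residue class is nonzero. By (11) and (12), for every draw of the signs,
$$\sum_{\mathcal I,\mathcal J}\mu\,U_1\cdots U_m=\tau\varphi_\omega,\qquad\tau=\eta^{m+1}n^{-s}. \tag{13}$$

*Step 2: the hazards.* Divide the time interval $[0,1]$ into $4^d$ slots, one for each pair $(\mathcal I,\mathcal J)$. Fix an integer $q>m$ such that $nh^{bq}\to0$. On a slot $(t',t'')$, put
$$\zeta_l(t)=\big((t-t')(t''-t)\big)^{q^{l-1}},\qquad l=1,\dots,m.$$
The monomials in $\zeta$ of degree less than $q$ are distinct powers of $(t-t')(t''-t)$, so they are linearly independent. Hence there is a polynomial $\psi$ orthogonal on the slot to all of them except $\zeta_1\cdots\zeta_m$, and such that $\int\psi\,\zeta_1\cdots\zeta_m=(-1)^m/m!$. The geometric series gives
$$\int_{t'}^{t''}\frac{\psi(t)}{1+\langle\zeta(t),U\rangle}\,dt=U_1\cdots U_m+O(|U|^q). \tag{14}$$

On each slot, using the fields attached to it, define
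$$\lambda^\sharp=\frac14+\frac{\mu\psi}{1+\langle\zeta,U\rangle},\qquad\lambda^\flat=\frac14-\frac{\mu\psi+\langle\zeta',U\rangle}{1+\langle\zeta,U\rangle}.$$
We have $\|\mu\|_c\lesssim\eta$ and $\|U_l\|_b\lesssim\eta$. The $x$-derivatives of order $k'$ of $\lambda^\sharp-1/4-\mu\psi$ are $O(\eta\bar h^ch^{b-k'})$. By (11), it follows that
$$\|\lambda^\sharp-1/4\|_c+\|\lambda^\flat-1/4\|_b\lesssim\eta.$$
On $[0,1]$, set $(\lambda_C,\lambda_Y)=(\lambda^\sharp,\lambda^\flat)$ if $\gamma\ge\beta$, and exchange the two hazards otherwise.

The function $\zeta$ vanishes at the ends of the slots, and $\lambda^\sharp+\lambda^\flat=\frac12-\partial_t\log(1+\langle\zeta,U\rangle)$. Therefore
$$S(t|x)\bar G(t|x)=e^{-t/2}\big(1+\langle\zeta,U\rangle\big),\qquad t\le1. \tag{15}$$
By (13), (14) and (15),
$$S(1|x)=\exp\big(-1/4\pm\tau\varphi_\omega(x)+\epsilon(x)\big),\qquad\|\epsilon\|_\infty\lesssim h^{bq}=o(1/n), \tag{16}$$
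where the sign depends only on whether $\gamma\ge\beta$. Since $\|\tau\varphi_\omega\|_{\alpha_1}\lesssim\eta$ and $\beta\le\alpha_1$, we also have $\|\epsilon\|_\beta\lesssim\eta$.

On $[1,2]$, put $\lambda_C=0$ and
$$\pi_\omega(x,y)=\tfrac14\exp\big(-1/4\pm\tau\varphi_\omega(x)\big).$$
The hazard of $Y$ on the window is then $1/(4e^{\epsilon(x)}-y+1)$. For small $\eta$, every draw of the signs gives a law satisfying [A1]–[A3]. Its conditional density on $A$ depends only on $\omega$, and $\sum_ed_e\asymp\tau^2$.

*Step 3: one observation is affine in the signs.* By (15), the densities of the two types of events at a time $t\le1$ are
$$\frac{e^{-t/2}}4\big(1+\langle\zeta,U\rangle+4\mu\psi\big)\quad\text{and}\quad\frac{e^{-t/2}}4\big(1+\langle\zeta,U\rangle-4\mu\psi-4\langle\zeta',U\rangle\big).$$
On $[1,2]$, the density of observed deaths is $\frac14e^{-1/2-\epsilon(x)}$. We replace $\epsilon$ by $0$ in this density and adjust the mass at $3$. This changes the law of the sample by $o(1)$ in total variation.

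Let $P_0$ be the law of one observation when $\mu$, $U$ and $\epsilon$ vanish. Let $\Omega_i$ be the event that $X\in B_i$ and that $Z$ lies in a slot whose class $\mathcal I$ contains $i$. These events are disjoint. By (15), their probabilities do not depend on the signs, and they are $O(\bar h^d)$. Outside their union, the likelihood ratio with respect to $P_0$ is $1$. On $\Omega_i$, it has the form
$$1+\xi_ig_0+\sum_{j,l}\xi_{ijl}\,g_{jl}, \tag{17}$$
where $|g_0|\lesssim\eta\bar h^c$ and $|g_{jl}|\lesssim\eta h^b\chi_j$. At any point at most one $j$ contributes, and $|g_0|+\sum_{j,l}|g_{jl}|\le1/2$.

*Step 4: comparison of the mixtures.* Condition on which set $\Omega_i$, if any, contains each observation. The law of this allocation does not depend on $\omega$. Given the allocation, the groups are independent under the mixture.

Consider a group of $N$ observations in $\Omega_i$. Let $\mathcal L_\pm$ be its mixed likelihood ratio with respect to $P_0(\cdot\mid\Omega_i)^{\otimes N}$ when $\omega_{e(i)}=\pm1$. Then $\mathcal L_\pm\ge2^{-N}$.

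Expand the product of the $N$ factors (17). Given $\xi_i$, a monomial in $\xi_{ij1},\dots,\xi_{ijm}$ has mean $1$ if all its exponents are even, mean $\omega_{e(i)}\xi_i$ if all are odd, and mean $0$ otherwise. So the mean of a term can depend on $\omega_{e(i)}$ only if the term contains a factor $g_0$ and, for some $j$, all of $g_{j1},\dots,g_{jm}$. These factors come from $m+1$ distinct observations. Hence
$$|\mathcal L_+-\mathcal L_-|\lesssim\tau N^{m+1}(3/2)^N\,\mathbf 1_{\{N>m\}}\,\mathbf 1_{\mathcal E},$$
where $\mathcal E$ is the event that the support of some $\chi_j$ contains at least $m$ of the covariates.

Under $P_0(\cdot\mid\Omega_i)$, the covariate is uniform on $B_i$. Thus $\mathcal E$ has probability $\lesssim N^m(h/\bar h)^{d(m-1)}$. For some constant $C_1$, the squared Hellinger distance between the two laws of the group is therefore at most
$$2^N\,\mathbb E_0(\mathcal L_+-\mathcal L_-)^2\lesssim C_1^N\tau^2(h/\bar h)^{d(m-1)}\,\mathbf 1_{\{N>m\}}.$$
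The size $N$ is binomial with mean $O(n\bar h^d)=O(1)$, so $\mathbb E[C_1^N\mathbf 1_{\{N>m\}}]\lesssim(n\bar h^d)^{m+1}$.

Changing one sign $\omega_e$ affects $O((\ell/\bar h)^d)$ groups. The squared Hellinger distance is subadditive over independent groups. Between the two mixtures, it is thus
$$\lesssim\tau^2\Big(\frac\ell{\bar h}\Big)^d(n\bar h^d)^{m+1}\Big(\frac h{\bar h}\Big)^{d(m-1)}=\tau^2(n\ell^d)(n\bar h^d)(nh^d)^{m-1}\lesssim\eta^{2m+2},$$
by (11). Fixing $\eta$ small, we obtain $\mathcal R_n\gtrsim n^{-2s}$ from Assouad's lemma.

**The case $b=0$.** The class contains the one in which the regularity $0$ is replaced by a small $b'>0$. Letting $b'\to0$ and then $k\to\infty$ in (1), we get $s_k\to c/d$. The bound already proved gives the result. ∎

### 6.5. Proof of Corollary 1

If $b=0$, then $1/s_k=(p+(k+1)d/c)/(k+2)$ for all $k\ge0$. Since $p<1/a$, this gives $\min(a,s)=\min(a,c/d)$. If $b>0$, the same expression is an upper bound for $1/s_k$, so $c\ge ad$ implies $s\ge a$.

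In the cases $b=0$ and $c\ge ad$, combine Theorem 1(ii) with Theorem 2. In the case $0<b\le c\le1$, use Theorem 1(i) instead. Finally, $ad<1$ when $d\le2$, so one of the conditions $c\le1$ and $c\ge ad$ holds. ∎

### 6.6. Proof of Theorem 3

For the upper bounds, apply Proposition 1 with $p=2$, $Q=[0,1]^d$, $z=1$ and $y=1$.

The lower bound $1/n$ follows from the submodel with constant hazards. If $b>0$ and $s<1/2$, use the construction of Section 6.4 with $p=2$ and $\ell=1$, so that there is a single sign $\omega$. Relations (11) still hold, and $\|\tau\varphi_\omega\|_\beta\lesssim\eta$.

By (16), the values of $\mathbb P(Y>1)=\int S(1|x)\,dx$ under $\omega=1$ and $\omega=-1$ are separated by a multiple of $\tau$, for all draws of the other signs. For small $\eta$, the two mixtures are at total variation distance at most $1/2$. Le Cam's argument gives $\mathcal R'_n\gtrsim n^{-2s}$. The case $b=0$ follows by inclusion of classes, as in Section 6.4. ∎
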